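# A CLOSED GRAPH THEOREM FOR METRICALLY REGULAR MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a metrically regular function with closed graph must be continuous. For functions from $\mathbb R^n$ to $\mathbb R^m$ the answer is affirmative exactly when $n\le\min\{2,m\}$. It is also affirmative when $n\le m$ and the fibres are discrete. In both cases $m=n$ necessarily, and even the openness of the domain need not be assumed. The proof rests on an extension of Brouwer's invariance of domain to discrete open maps. For $n\ge3$ we construct discontinuous examples onto every nonzero dual of a separable Banach space, and a nowhere continuous one onto $\ell_\infty$.

2020 *Mathematics Subject Classification:* 49J53, 54C10, 54C60, 55M25.

*Key words:* metric regularity, Fréchet coderivative, closed graph, invariance of domain.

## 1. Preliminaries

All spaces are real and normed. We write $B(x,r)$ and $D(x,r)$ for open and closed balls, $U_Y$ for the closed unit ball of $Y$, and $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{bd}$ for closure, interior and boundary. The distance to the empty set is $\infty$.

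A multifunction $F:X\rightrightarrows Y$ with graph $\operatorname{Gr}F$ is *single-valued* if each $F(x)$ has at most one element. A *function* $f:X\to Y$ is defined everywhere. The sets $F^{-1}(y)$ are called *fibres*. A function on $K\subset\mathbb R^n$ is *discrete* if its fibres consist of isolated points, and *open* if it maps relatively open subsets of $K$ to open sets.

**Definition 1.1.** *$F$ is metrically regular around $(\bar x,\bar y)\in\operatorname{Gr}F$ if there are $c,r>0$ such that*
$$d(u,F^{-1}(v))\le c\,d(v,F(u))\qquad\text{for all }u\in D(\bar x,r),\ v\in D(\bar y,r).$$

**Definition 1.2.** *Let $C\subset Y$ be convex. A multifunction $F:X\rightrightarrows C$ with nonempty graph is $c$-regular onto $C$ if for all $(x,y)\in\operatorname{Gr}F$ and $v\in C$ there is $u\in F^{-1}(v)$ with $\|u-x\|\le c\|v-y\|$.*

For $C=Y$ the second property gives the first with $r=\infty$. For a closed graph multifunction between Asplund spaces, metric regularity around $(\bar x,\bar y)$ is equivalent to the following condition on the Fréchet coderivative [14, Theorem 4.1]: there is $\alpha>0$ such that
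$$\|x^*\|\ge\alpha\|y^*\|\qquad\text{whenever }x^*\in D^*F(x,y)(y^*),\tag{1}$$
for all $(x,y)\in\operatorname{Gr}F$ near $(\bar x,\bar y)$. In such spaces our results can therefore be read as results about (1).

Ledyaev and Zhu [11] obtained metric regularity from a condition of this type for upper semicontinuous multifunctions. Durea [5, Theorem 3.3 and Remark 3.1] asked only for a closed graph, and stressed this gain. For a function, upper semicontinuity means continuity. We ask whether anything is gained in that case: *do a closed graph and metric regularity already imply continuity?*

With more unknowns than equations they do not. The function
$$f(x_1,x_2)=x_2+1/x_1\quad(x_1\ne0),\qquad f(0,x_2)=x_2\tag{2}$$
has closed graph and is $1$-regular onto $\mathbb R$. The question concerns the case in which no variable is left to spare.

We shall use the following known facts.

**(P1)** The Brouwer degree $\deg(g,V,y)$, for bounded open $V\subset\mathbb R^n$, depends only on the values of $g$ on $\operatorname{bd}V$. It vanishes if $g$ omits $y$, equals $1$ for the identity if $y\in V$, and has the additivity and excision properties. We also need Leray's product formula. Let $U$ be bounded, open and connected, and let $g$ and $h$ be continuous on $\operatorname{cl}V$ and $\operatorname{cl}U$, respectively. If $g(V)\subset U$, $g(\operatorname{bd}V)\subset\operatorname{bd}U$ and $y\notin h(\operatorname{bd}U)$, then
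$$\deg(h\circ g,V,y)=\deg(g,V,w)\deg(h,U,y)\qquad(w\in U).$$
See [4, Chapter 1].

**(P2)** A continuous discrete open map from a connected open set $V\subset\mathbb R^n$ into $\mathbb R^n$ is sense-preserving or sense-reversing (Černavskii [3], Väisälä [15]). Hence, if $V$ is bounded and such a map $g$ is continuous on $\operatorname{cl}V$, then $\deg(g,V,w)\ne0$ for all $w\in g(V)\setminus g(\operatorname{bd}V)$.

**(P3)** A continuous map from a closed subset of an $(n-1)$-dimensional sphere into $\mathbb R^n\setminus\{0\}$ has a continuous extension to the sphere with values in $\mathbb R^n\setminus\{0\}$ [7, Chapter VI].

**(P4)** The complete bipartite graph $K_{3,3}$ does not embed in the plane.

**(P5)** In a Hilbert space, the metric projection $\operatorname{pr}_A$ onto a nonempty closed convex set $A$ is $1$-Lipschitz and is constant on each segment $[y,\operatorname{pr}_Ay]$.

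## 2. Automatic continuity

In this section $\mathbb R^n$ carries the Euclidean norm. We begin with a topological result.

**Theorem 2.1.** *Let $K\subset\mathbb R^n$ be locally compact, and let $f:K\to\mathbb R^n$ be continuous, open and discrete. Then $K$ is open in $\mathbb R^n$.*

*Proof.* Suppose that $Z:=K\setminus\operatorname{int}K$ is nonempty. It is closed in $K$, hence locally compact. Since $f$ is discrete, $Z$ is the union of the sets
$$Z_k:=\{z\in Z\mid f^{-1}(f(z))\cap B(z,1/k)=\{z\}\}.$$
Each $Z_k$ is closed in $Z$. Indeed, let $z\in Z$ and let $f(z')=f(z)$ with $0<\|z'-z\|<1/k$. The image of every neighbourhood of $z'$ in $K$ is a neighbourhood of $f(z)$, so no point close to $z$ belongs to $Z_k$.

By Baire's theorem there are $k$, $z_0\in Z$ and $0<\rho<1/(2k)$ such that $K_0:=K\cap D(z_0,\rho)$ is compact and $Z\cap K_0\subset Z_k$. Consequently,
$$z\in Z\cap K_0,\quad x\in K_0,\quad f(x)=f(z)\quad\Longrightarrow\quad x=z.\tag{3}$$
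We may assume that $f(z_0)=0$. By (3), the compact set $f(K_0\setminus B(z_0,\rho))$ does not contain $0$. Choose an open ball $\Omega\subset f(K_0)$, centred at $0$ and disjoint from this set. Then choose $\varepsilon\in(0,\rho)$ with $f(K\cap D(z_0,\varepsilon))\subset\Omega$.

We first remove the zero of $f$. Since $z_0\in Z$, there is $p\in B(z_0,\varepsilon)\setminus K$. Let $\pi$ be the radial projection from $p$ onto the sphere $\Sigma:=\operatorname{bd}B(z_0,\varepsilon)$. By (3) and (P3), the restriction of $f$ to $K\cap\Sigma$ has a continuous extension $\varphi:\Sigma\to\mathbb R^n\setminus\{0\}$. Put $g:=\varphi\circ\pi$ on $K\cap D(z_0,\varepsilon)$ and $g:=f$ on the rest of $K_0$. Then $g$ is continuous on $K_0$ and has no zero. Moreover,
$$g(x)=f(x)\qquad\text{if }x\in K_0\text{ and }f(x)\in\operatorname{bd}\Omega.\tag{4}$$

Next we transfer $g$ to the range. By (3), $f$ maps the compact set $Z\cap K_0$ homeomorphically onto $E:=f(Z\cap K_0)$. Define
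$$h(f(z)):=g(z)\quad(z\in Z\cap K_0),\qquad h(y):=y\quad(y\in\operatorname{bd}\Omega).$$
These formulas agree on $E\cap\operatorname{bd}\Omega$ by (4). They define a continuous function without zeros on $E\cup\operatorname{bd}\Omega$, which we extend continuously to $\mathbb R^n$.

We have $\deg(h,\Omega,0)=1$, and the zeros of $h$ in $\operatorname{cl}\Omega$ form a compact subset of $\Omega\setminus E$. By (P1), some component $U$ of $\Omega\setminus E$ satisfies
$$\deg(h,U,0)\ne0.$$
The set $K_0\cap f^{-1}(U)$ is nonempty and lies in $B(z_0,\rho)\cap\operatorname{int}K$, so it is open in $\mathbb R^n$. Let $V$ be one of its components. Then $\operatorname{cl}V\subset K_0$ and
$$f(\operatorname{bd}V)\subset\operatorname{bd}U\subset E\cup\operatorname{bd}\Omega.$$
Let $x\in\operatorname{bd}V$. If $f(x)\in E$, then $x\in Z$ by (3), so $h(f(x))=g(x)$. If $f(x)\in\operatorname{bd}\Omega$, the same equality follows from (4). Thus, for $w\in f(V)$,
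$$0=\deg(g,V,0)=\deg(h\circ f,V,0)=\deg(f,V,w)\deg(h,U,0).$$
By (P2) the last product is nonzero, a contradiction. $\square$

The closed graph theorem follows.

**Theorem 2.2.** *Let $Y$ be a normed space with $\dim Y\ge n$. Let $F:\mathbb R^n\rightrightarrows Y$ be single-valued, have closed graph, and be metrically regular around $(\bar x,\bar y)$. Assume one of the following:*

*(a) $n\le2$;*

*(b) there is a neighbourhood $O$ of $\bar x$ such that $F^{-1}(v)\cap O$ consists of isolated points for every $v$ near $\bar y$.*

*Then $\dim Y=n$, and on some neighbourhood of $\bar x$ the map $F$ has nonempty values and is continuous.*

*Proof.* We may take $(\bar x,\bar y)=(0,0)$. Suppose first that $Y=\mathbb R^n$, and let $c,r$ be as in Definition 1.1. The set
$$L:=\{x\in D(0,r)\mid F(x)\cap D(0,r)\ne\emptyset\}$$
is compact. On $L$ the map $F$ is a function $f$ with compact graph, so $f$ is continuous. The fibres of $F$ are closed. Hence, if $x\in L$, $\|v\|\le r$ and $\|x\|+c\|v-f(x)\|\le r$, then
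$$f(u)=v\quad\text{for some }u\in L\text{ with }\|u-x\|\le c\|v-f(x)\|.\tag{5}$$
Choose $s\in(0,r/2)$ such that $\|f\|\le r/2$ on $K:=L\cap B(0,s)$. This set is locally compact and contains $0$, and $f|_K$ is open by (5). By Theorem 2.1 it suffices to prove that $f|_K$ is discrete. In case (b) this holds when $s$ is small.

Consider case (a), and put $l:=\min\{r/2,r/(2c)\}$. For each $x\in K$ and each unit vector $e$ there is a path
$$\gamma:[0,l]\to L,\qquad\gamma(0)=x,\qquad f(\gamma(t))=f(x)+te.\tag{6}$$
To obtain it, apply (5) successively to $v=f(x)+jle/N$ for $j=1,\dots,N$, and interpolate linearly. The resulting paths are $c$-Lipschitz, and the limit of a uniformly convergent subsequence satisfies (6).

If $n=1$, the paths for $e=1$ and $e=-1$ trace nondegenerate intervals having only $x$ in common. They cover a neighbourhood of $x$, so $x$ is isolated in its fibre.

Let $n=2$, and suppose that infinitely many distinct points $x_k\in K$ have the same image $y$. Fix distinct unit vectors $e_1,e_2,e_3$, and let $\gamma_{k,i}$ be a path (6) for $x_k$ and $e_i$. Passing to a subsequence, we have $\gamma_{k,i}(l)\to p_i\in L$ with $f(p_i)=y+le_i$.

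For $j\ne i$, the point $p_i$ lies outside the compact set $L_j:=f^{-1}([y,y+le_j])$. Choose pairwise disjoint open discs $\Delta_i\ni p_i$ with $\Delta_i\cap L_j=\emptyset$ for $j\ne i$. After discarding finitely many $k$, we have $\gamma_{k,i}(l)\in\Delta_i$ for all $k$ and $i$. The sets
$$A_i:=\Delta_i\cup\bigcup_{k=1}^3\gamma_{k,i}((0,l])\qquad(i=1,2,3)$$
are path connected, pairwise disjoint, and contain none of $x_1,x_2,x_3$.

The set $A_i\cup\{x_1,x_2\}$ contains an arc $J_i$ from $x_1$ to $x_2$. The set $A_i\cup\{x_3\}$ contains an arc from $x_3$ to $J_i$, which we stop at its first point $a_i\in J_i$. These arcs form a plane copy of $K_{3,3}$ with vertex classes $\{x_1,x_2,x_3\}$ and $\{a_1,a_2,a_3\}$, contrary to (P4). Hence the fibres of $f|_K$ are finite. This settles the case $Y=\mathbb R^n$.

In general, let $Y_0\subset Y$ be a subspace of dimension $n$. The map $F_0(x):=F(x)\cap Y_0$ satisfies all the hypotheses as a map into $Y_0$. It is therefore a continuous function on a neighbourhood $W$ of $0$. Since $F$ is single-valued, $F=F_0$ on $W$. By metric regularity, $F(W)\subset Y_0$ is a neighbourhood of $0$ in $Y$, so $Y=Y_0$. $\square$

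**Corollary 2.1.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be single-valued with closed semialgebraic graph. If $F$ is metrically regular around $(\bar x,\bar y)$, then it is a continuous function on a neighbourhood of $\bar x$.*

*Proof.* The graph has dimension at most $n$. By semialgebraic triviality [2, Section 9.3], there is $N$ such that the points with at most $N$ preimages are dense. Let $r$ be as in Definition 1.1. If some $v\in B(\bar y,r)$ had $N+1$ preimages in $D(\bar x,r)$, every point near $v$ would have at least $N+1$ preimages. Thus (b) holds. $\square$

**Remark 2.1.** For injective $f$, Theorem 2.1 is Brouwer's invariance of domain, which enters regularity theory through strongly regular maps [8, Section 6]. Removing a zero by projecting from a missing point is a device from the classical proofs of that theorem; see [7] and [10]. Known multivalued versions, presented in [6], impose homological conditions such as acyclicity of the values, and no such condition is placed here on $f^{-1}$. The results of [3] and [15] assume that the domain is a manifold, which for us is the conclusion.

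**Remark 2.2.** Discreteness of the fibres of Lipschitz quotient maps of the plane was proved by Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1, Proposition 4.3], and the lifting (6) comes from their work. Refinements are in [9] and [12]. Those results concern continuous maps defined on the whole plane, whereas Theorem 2.2 derives both continuity and openness of the domain. The use of three arcs goes back to Moore's theorem on triods [13].

## 3. Discontinuous maps in dimension at least three

We now show that Theorem 2.2 fails for every $n\ge3$ if (b) is dropped. The idea is to create the spare variable used in (2).

Throughout this section $X=\mathbb R^n$ with $n\ge3$, and lengths in $X$ are measured in the sum norm $|x|=\sum_i|x_i|$. The restriction on $n$ is used only in the first lemma. It provides a function whose value can be steered almost independently of the position.

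**Lemma 3.1.** *Let $Q$ be a nonempty compact convex subset of a Hilbert space, and let $\delta>0$. There is a Lipschitz function $\Theta:X\to Q$ with the following property. Let $x,u\in X$, and let $S\subset Q$ be a connected set containing $\Theta(x)$ and a point $q$. Then there is a path of length at most $(1+\delta)|u-x|+\delta$ from $x$ to a point $x'$ such that*
$$|x'-u|\le\delta,\qquad\|\Theta(x')-q\|\le\delta,$$
*and $d(\Theta(z),S)\le\delta$ at every point $z$ of the path.*

*Proof. Step 1.* Put $\tau(t):=d(t,2\mathbb Z)$, and let $\theta(x)$ be the median of $\tau(x_1),\tau(x_2),\tau(x_3)$. The function $\theta$ is Lipschitz and maps every ball $D(x,3)$ onto $[0,1]$.

Call $x$ balanced if these three numbers coincide. By lowering the largest and raising the smallest, we can join any point to a balanced one by a path of length at most $1$ on which $\theta$ is constant. Two balanced points $x,x'$ are joined by a path of length $|x-x'|$ that changes one coordinate at a time. At every moment, two of the three numbers belong to $\{\theta(x),\theta(x')\}$, so the median lies between these values.

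Consequently, arbitrary points $x,x'$ are joined by a path of length at most $|x-x'|+4$ on which $\theta$ stays between $\theta(x)$ and $\theta(x')$.

*Step 2.* For all $N\ge0$ and $\eta>0$ there is a Lipschitz function $\Phi:X\to[0,1]^N$ such that, for the maximum norm on the cube:

(i) $\Phi(D(x,\eta))$ is $\eta$-dense in the cube for every $x$;

(ii) any $x,x'$ are joined by a path of length at most $(1+\eta)|x-x'|+\eta$ on which
$$\|\Phi(\cdot)-\Phi(x)\|_\infty\le\|\Phi(x')-\Phi(x)\|_\infty+\eta.$$

This is trivial for $N=0$. Suppose that $\Phi$ works for $N$ and $\eta/2$, and consider $x\mapsto(\Phi(x),\theta(\lambda^2x))$. The new coordinate can be given any value in $[0,1]$ by a displacement of at most $3/\lambda^2$. Hence (i) holds for large $\lambda$.

For (ii), take the path provided for $\Phi$, of length $l$, and cut it into at most $\lambda l+1$ pieces of length at most $1/\lambda$. Move each interior division point by at most $3/\lambda^2$ so that its new coordinate equals that of $x$. Join consecutive points by the paths of Step 1, rescaled.

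The resulting path has length at most $l+10(\lambda l+1)/\lambda^2$ and stays within $1/\lambda+13/\lambda^2$ of the old one. Its new coordinate stays between the values at $x$ and $x'$. Since $\Phi$ is Lipschitz, (ii) holds for all large $\lambda$, independently of $x$ and $x'$.

*Step 3.* Let $Q'\subset Q$ be the convex hull of a finite $\delta/2$-net of $Q$, and write $\pi:=\operatorname{pr}_{Q'}$. Fix coordinates in the span of $Q'$ and a cube $I\supset Q'$ in this span. Choose $\beta>0$ such that $\|w\|_\infty\le5\beta$ implies $\|w\|\le\delta/2$. Cover $I$ by $M$ closed cubes of side $\beta$, and put
$$\eta:=\min\{1,\ \beta,\ \delta/(5M+5)\}.$$
After rescaling the cube, Step 2 gives $\Phi:X\to I$ satisfying (i) and (ii). Define $\Theta:=\pi\circ\Phi$.

Let $x,u,S,q$ be given. The set $S':=[\Phi(x),\Theta(x)]\cup\pi(S)$ is a connected subset of $I$. By (P5), $\pi(S')=\pi(S)$, and this set lies within $\delta/2$ of $S$.

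The traces of the $M$ cubes form a finite closed cover of the connected set $S'$. Hence there are points $q_0=\Phi(x),q_1,\dots,q_k=\pi(q)$ in $S'$ with $k\le M$ and $\|q_j-q_{j-1}\|_\infty\le\beta$. Put $z_0:=x$. By (i), choose $z_1,\dots,z_k\in D(x,\eta)$ and $x'\in D(u,\eta)$ with
$$\|\Phi(z_j)-q_j\|_\infty\le\eta,\qquad\|\Phi(x')-q_k\|_\infty\le\eta.$$
Join $z_0,\dots,z_k,x'$ successively by (ii). The total length is at most $(1+\eta)|u-x|+5(M+1)\eta$. On the piece starting at $z_j$ we have $\|\Phi-q_j\|_\infty\le\beta+4\eta\le5\beta$, so $d(\Theta,S)\le\delta$ there. Finally, $\|\Theta(x')-q\|\le\delta/2+\|\pi(q)-q\|\le\delta$. $\square$

Fix a compact convex set $Q_0\subset\ell_2$ containing $0$. Let $H$ be the Hilbert sum $\mathbb R\oplus\ell_2$, and put
$$C:=\mathbb R\times Q_0.$$
In the next two lemmas, "$c$-regular" means $c$-regular onto $C$.

**Definition 3.1.** *A multifunction $F:X\rightrightarrows C$ is parametrized if there are a compact convex set $Q\subset H$ and uniformly continuous functions $f:X\to C$ and $P:X\times Q\to C$ with the following properties. For every $x$ we have $P(x,Q)=F(x)$. For every $y\in F(x)$, the set $\{q\in Q\mid P(x,q)=y\}$ is connected and contains $y-f(x)$.*

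Lemma 3.2 shrinks the values of such a multifunction, and Lemma 3.3 restores the parametrization.

**Lemma 3.2.** *Let $F$ be parametrized and $c$-regular, and let $c'>c$ and $\varepsilon>0$. There are a uniformly continuous selection $g$ of $F$ and a $c'$-regular multifunction $R$ with closed graph such that $g(x)\in R(x)\subset D(g(x),\varepsilon)$ for all $x$.*

*Proof.* Let $\omega$ be a common nondecreasing modulus of continuity of $f$ and $P$, for the sum norm on $X\times H$. Choose successively $\eta\in(0,1)$, $a\in(0,\varepsilon/4]$ and $\delta\in(0,a]$ such that
$$c(1+\eta)<c',\qquad\omega\big(c'a+3a+\omega(c'a)\big)\le\varepsilon/4,$$
$$(1+\delta)c(1+\eta)a+\delta\le c'a,\qquad\omega(2\delta)\le\eta a.$$
Take $\Theta$ from Lemma 3.1 and put $g(x):=P(x,\Theta(x))$. This is a uniformly continuous selection of $F$.

Call a path *good* if its image under $g$ has diameter at most $\varepsilon/2$. For $t\in[0,a]$, let $G_t$ consist of the pairs $(x,y)\in X\times C$ for which some good path of length at most $c't$ leads from $x$ to a point $x'$ with
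$$\|y-g(x')\|\le(1+\eta)a-t.$$
Clearly $\operatorname{Gr}g\subset G_0$, and $\|y-g(x)\|\le2a+\varepsilon/2\le\varepsilon$ on each $G_t$. We claim that
$$G_0\subset G_a.\tag{7}$$

Let $(x,v)\in G_0$ and $y:=g(x)$, so that $\|v-y\|\le(1+\eta)a$. There is $u$ with $v\in F(u)$ and $|u-x|\le c(1+\eta)a$. Put $q:=v-f(u)$. Then $q\in Q$ and $P(u,q)=v$. The set
$$S:=\{p\in Q\mid P(x,p)=y\}\cup[y-f(x),q]$$
is compact and connected, and it contains $\Theta(x)$ and $q$. The segment in this formula has length at most $2a+\omega(c'a)$.

The path given by Lemma 3.1 has length at most $c'a$. At each of its points $z$,
$$\|g(z)-y\|\le\omega\big(c'a+2a+\omega(c'a)+\delta\big)\le\varepsilon/4,$$
so the path is good. At its endpoint, $\|g(x')-v\|\le\omega(2\delta)\le\eta a$. This proves (7).

Now let $(x,y)\in G_t$ and $v\in C$ with $s:=\|v-y\|\le t$. Advance along the associated good path by the length $c's$, or to its end if it is shorter. We reach a point $u$ with
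$$|u-x|\le c's,\qquad(u,v)\in G_{t-s}.\tag{8}$$
If $\|v-y\|>t$, divide $[y,v]$ into a first piece of length $t$ and further pieces of length $a$, the last possibly shorter. Apply (8) and (7) alternately. It follows that $G:=\bigcup_tG_t$ is the graph of a $c'$-regular multifunction.

Since bounded sequences in $X$ have convergent subsequences, the same is true of $\operatorname{cl}G$. Define $R$ by $\operatorname{Gr}R:=\operatorname{cl}G$. $\square$

**Lemma 3.3.** *Let $g:X\to C$ be uniformly continuous. Let $R$ be $c$-regular with closed graph, and suppose that $g(x)\in R(x)\subset D(g(x),\varepsilon)$ for all $x$. Then there is a parametrized $c$-regular multifunction $F$ with $g(x)\in F(x)\subset D(g(x),7\varepsilon)$ for all $x$.*

*Proof.* Choose $\lambda>0$ such that $\lambda|x-x'|\le5\varepsilon$ implies $\|g(x)-g(x')\|\le\varepsilon$. Let $\varphi$ be the distance to $\operatorname{Gr}R$ in $X\times H$ for the norm $\lambda|x|+\|y\|$. This distance is attained, because closed bounded subsets of $X\times C$ are compact. Put
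$$F(x):=\{y\in C\mid\varphi(x,y)\le5\varepsilon\}.$$

Let $y\in F(x)$ and $v\in C$, and let $(x',y')\in\operatorname{Gr}R$ be nearest to $(x,y)$. By the triangle inequality, some $v'\in[y',v]$ satisfies
$$\|v'-y'\|\le\|v-y\|,\qquad\|v-v'\|\le\|y-y'\|.$$
Choose $u'\in R^{-1}(v')$ with $|u'-x'|\le c\|v-y\|$. Then $u:=u'+x-x'$ satisfies $v\in F(u)$ and $|u-x|\le c\|v-y\|$. Thus $F$ is $c$-regular.

To parametrize $F$, consider the closed set
$$W(x):=\{w\in H\mid\varphi(x,g(x)+w)\le5\varepsilon\}.$$
It is the union of the balls $D(y'-g(x),\,5\varepsilon-\lambda|x-x'|)$ over those $(x',y')\in\operatorname{Gr}R$ for which the radius is nonnegative. Their centres have norm at most $2\varepsilon$, and one of them is $5\varepsilon U_H$. In particular, $W(x)\subset7\varepsilon U_H$.

Balls of radius less than $3\varepsilon$ lie in $5\varepsilon U_H$ and may be omitted. Each remaining ball contains $\varepsilon U_H$. The gauge
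$$\mu(x,w):=\inf\{t>0\mid w\in tW(x)\}$$
is the infimum of the gauges of the remaining balls. It is therefore positively homogeneous and $1/\varepsilon$-Lipschitz in $w$. Since $W(x)$ is closed and star-shaped about $0$, we have $W(x)=\{w\mid\mu(x,w)\le1\}$.

Suppose that $\sigma:=\lambda|x-z|+\|g(x)-g(z)\|<\varepsilon$. Let $w$ belong to a remaining ball $D(b,\rho)$ of $W(x)$. Since $\|b\|\le\rho-\varepsilon$, the point $w':=(1-\sigma/\varepsilon)w$ satisfies $\|w'-b\|\le\rho-\sigma$. Hence $\varphi(x,g(x)+w')\le5\varepsilon-\sigma$, and so $w'\in W(z)$. This gives
$$(1-\sigma/\varepsilon)\,\mu(z,\cdot)\le\mu(x,\cdot).$$
By symmetry, $\mu$ is uniformly continuous on $X\times7\varepsilon U_H$.

The set $Q:=(C-C)\cap7\varepsilon U_H$ is compact and convex. For $q\in Q$ put
$$w:=\operatorname{pr}_C(g(x)+q)-g(x)\in Q,\qquad P(x,q):=g(x)+\frac{w}{\max\{1,\mu(x,w)\}}.$$
Then $P$ is uniformly continuous and $P(x,q)\in F(x)$. If $y\in F(x)$, then $y-g(x)\in Q$ and $P(x,y-g(x))=y$.

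Finally, $P(x,\cdot)$ is constant on $[q,w]$ by (P5), and on $[w,P(x,q)-g(x)]$ by homogeneity. Every point of the set $\{q\in Q\mid P(x,q)=y\}$ is thus joined to $y-g(x)$ within that set. So Definition 3.1 holds with $f=g$. $\square$

**Proposition 3.1.** *There is a continuous function $g:X\to C$ that is $2$-regular onto $C$.*

*Proof.* The multifunction $F_0(x):=\{x_1\}\times Q_0$ is $1$-regular. It is parametrized by $f(x)=(x_1,0)$, $Q=\{0\}\times Q_0$ and $P(x,q)=f(x)+q$.

Lemmas 3.2 and 3.3 give, inductively, parametrized $(2-2^{-k})$-regular multifunctions $F_k$ and continuous selections $g_k$ of $F_k$ such that
$$g_k(x)\in F_{k+1}(x)\subset D(g_k(x),2^{-k}).$$
In particular $\|g_{k+1}-g_k\|\le2^{-k}$, so $g_k$ converges uniformly to a continuous function $g:X\to C$.

Let $x\in X$ and $v\in C$. There is $u_k\in F_{k+1}^{-1}(v)$ with $|u_k-x|\le2\|v-g_k(x)\|$, and then $\|v-g_k(u_k)\|\le2^{-k}$. Any cluster point $u$ of $(u_k)$ satisfies $g(u)=v$ and $|u-x|\le2\|v-g(x)\|$. $\square$

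**Theorem 3.1.** *Let $n\ge3$, and let $Y\ne\{0\}$ be the dual of a separable Banach space, for instance $\mathbb R^n$ or $\ell_2$. There is a function $f:\mathbb R^n\to Y$ that has closed graph, is $6$-regular onto $Y$, and is discontinuous at every point of a set of positive Lebesgue measure. For $Y=\ell_\infty$ it can be chosen nowhere continuous.*

*Proof.* The space $V:=\mathbb R\times Y$ with the sum norm is again the dual of a separable space. Let $(z_j)_{j\ge1}$ be dense in the unit ball of that space, and put $Tv:=(2^{-j}v(z_j))_j\in\ell_2$. Then $\|T\|\le1$, and $T$ maps $U_V$, with the weak star topology, homeomorphically onto a compact convex set $Q_0$.

Let $g=(g_1,g_2):X\to\mathbb R\times Q_0$ be given by Proposition 3.1. Define
$$b(x):=T^{-1}g_2(x),\qquad G(x):=(1+|g_1(x)|)\,b(x).$$
The function $G:X\to V$ is locally bounded and weak star continuous.

It is also $6$-regular onto $V$. Given $x$ and $v$, put $s:=\|v-G(x)\|$. Choose $a\in\mathbb R$ with $|a-g_1(x)|=s$ and $|a|=|g_1(x)|+s$. Then $b':=v/(1+|a|)$ belongs to $U_V$, and
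$$\|b'-b(x)\|=\frac{\|v-G(x)-s\,b(x)\|}{1+|a|}\le2s.$$
Hence there is $u$ with $g(u)=(a,Tb')$ and $|u-x|\le6s$. For this point, $G(u)=v$.

Write $G=(t,y)$, where $t:X\to\mathbb R$ is continuous and $y:X\to Y$. For an arbitrary function $h:\mathbb R\to Y$, put
$$f(x):=y(x)+h(t(x)).$$
Solving $G(u)=(t(x),v-h(t(x)))$ shows that $f$ is $6$-regular onto $Y$. Solving $G(u)=(t',y(x))$ with $t'$ near $t(x)$ shows that $f$ is discontinuous at $x$ whenever $h$ is discontinuous at $t(x)$. It remains to choose $h$.

Let $\nu$ be the image under $t$ of Lebesgue measure on $U_X$. Take a dense sequence of real numbers that are not atoms of $\nu$, and surround them by open intervals of total $\nu$-measure less than $\nu(\mathbb R)$. The complement $A$ of these intervals is closed and nowhere dense, and $t^{-1}(A)$ has positive measure. Fix $e\in Y\setminus\{0\}$ and set
$$h(s):=0\quad(s\in A),\qquad h(s):=e/d(s,A)\quad(s\notin A).$$
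Then $h$ is discontinuous at every point of $A$, so $f$ is discontinuous at every point of $t^{-1}(A)$.

To see that $\operatorname{Gr}f$ is closed, let $x_k\to x$ and $f(x_k)\to v$. The sequence $h(t(x_k))$ is bounded. Therefore either $t(x)\notin A$, or $t(x_k)\in A$ for all large $k$. In both cases $h(t(x_k))\to h(t(x))$, and the weak star continuity of $y$ gives $v=f(x)$.

For $Y=\ell_\infty$ take instead $h(s):=(\cos s,\sin s,\cos2s,\sin2s,\dots)$. This function is weak star continuous. So is $f$, which therefore has closed graph. If $0<|s-s'|<1$, some integer multiple of $|s-s'|$ lies in $[\pi/2,\pi]$, whence $\|h(s)-h(s')\|\ge1$. Thus $h$ and $f$ are nowhere continuous. $\square$

The question of Section 1 is now answered in all finite dimensions.

**Corollary 3.1.** *For $n,m\ge1$ the following are equivalent:*

*(i) every function $f:\mathbb R^n\to\mathbb R^m$ with closed graph that is metrically regular around each point of its graph is continuous;*

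*(ii) $n\le\min\{2,m\}$.*

*Under (ii), such functions exist only when $m=n$.*

*Proof.* Theorem 2.2 gives (ii)$\Rightarrow$(i) and the last assertion. If (ii) fails, then either $(n,m)=(2,1)$ and example (2) applies, or $n\ge3$ and Theorem 3.1 applies. $\square$

If empty values are allowed, the only restriction on the range is its cardinality.

**Corollary 3.2.** *Let $n\ge3$ and let $Y$ be a normed space. There is a single-valued $F:\mathbb R^n\rightrightarrows Y$ with closed graph that is $c$-regular onto $Y$ for some $c$ if and only if $\operatorname{card}Y\le2^{\aleph_0}$.*

*Proof.* Such an $F$ is surjective, which gives necessity.

Conversely, the metric space $Y$ has a base that is a countable union of families of pairwise disjoint open sets. Label the members of each family by distinct binary sequences. For each family, each position and each digit, take the union of the members having that digit in that position. We obtain countably many open sets $O_j$, $j\ge1$, which separate the points of $Y$. Hence
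$$\iota(y):=\Big(0,\big(2^{-j}\min\{1,d(y,Y\setminus O_j)\}\big)_j\Big)$$
is a $1$-Lipschitz injection of $Y$ into $C=\mathbb R\times\prod_j[0,2^{-j}]$. With $g$ from Proposition 3.1, the map $F(x):=\{y\mid\iota(y)=g(x)\}$ is single-valued, has closed graph, and is $2$-regular onto $Y$. $\square$

**Remark 3.1.** For single-valued maps from $\mathbb R^n$ to itself, Theorem 2.2 shows that the upper semicontinuity assumed in [11] is locally automatic when $n\le2$. Theorem 3.1 shows that removing it, as in [5], admits new functions as soon as $n\ge3$.

The difference is greatest when $\dim Y=\infty$. An upper semicontinuous single-valued map sends compact sets to compact sets, so no such map from $\mathbb R^n$ to $Y$ is metrically regular. Nevertheless, there is a function from $\mathbb R^3$ onto $\ell_2$ with closed graph that satisfies (1) around every point of its graph.

**Remark 3.2.** Continuous open maps that raise dimension are classical, and on manifolds of dimension at least three they were constructed by Wilson [17] and Walsh [16]. Obtaining an open map as a limit of shrinking multifunctions is an idea from that literature. Those constructions do not provide a linear rate of openness. Here the rate survives the limit because the median permits motion with an arbitrarily small relative loss of length. The distance to the graph used in Lemma 3.3 is a weighted form of the one in [5, Theorem 3.3].

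We leave open whether, for $n\ge3$, condition (b) of Theorem 2.2 can be weakened to countability of the fibres.
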